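# How Much Surplus Can an All-Pay Auction Secure? Mediated Talk among Budget-Constrained Buyers

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Selcuk (2024) shows that an all-pay auction can take the whole surplus from buyers who value a good equally but differ in their budgets. He concludes that competing sellers adopt this format when budgets are not too tight. His buyers meet in one store, yet they bid independently. This note asks how much of his conclusion survives if they can first talk through a mediator who cannot verify budgets, enforce bids or arrange side payments.

In a crowded store the answer is $e-2\approx0.718$. In the limit as the expected number of unconstrained bidders grows, every equilibrium gives the seller at least this share of the surplus. Buyers can hold him to it exactly when the fraction of constrained bidders is at most an explicit threshold, and Selcuk's condition for the adoption of all-pay auctions implies this one. To our knowledge the constant is new even without budget constraints. First-price revenue tends to the whole surplus in every equilibrium, so in terms of worst-case revenue the ranking is reversed. The reversal can occur with three buyers. We also find the sharp constant when losers forfeit any fixed positive fraction of their bids. Finally, suppose that buyers at all-pay stores coordinate on a nearly best equilibrium and that there are enough unconstrained buyers per seller. Then no market equilibrium has all sellers choosing the all-pay format.

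## 2 Model

*Environment.* We keep the setting of Selcuk (2024). A large market has $\lambda$ buyers per seller, and everyone is risk neutral. A seller owns one unit, which is worth zero to him and one to every buyer. A fraction $\sigma\in(0,1)$ of buyers are low types, with budget $b\in(0,1)$. The rest are high types, with budget 1. Only a buyer knows her type.

Each seller posts an auction format and a reserve price $r\in[0,1]$, and each buyer then visits one store. A buyer who is alone may purchase at $r$. If $n\ge2$ buyers arrive, they observe $n$ and submit nonnegative bids within their budgets, and $r$ plays no role. High and low types arrive at independent Poisson rates $x_h$ and $x_l$. The $n$ bidders are therefore low types independently with probability $\theta=x_l/(x_h+x_l)$. The expected number of high types among them is
$$N=n(1-\theta).$$

*Formats.* In format $\alpha\in[0,1]$ the highest bidder wins and pays her bid, ties are broken at random, and each loser pays a fraction $\alpha$ of her bid. Thus $\alpha=0$ is the first-price auction and $\alpha=1$ is the all-pay auction.

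*Communication.* Before bidding, each buyer privately reports a type to a mediator. The mediator draws a profile of bids, each within the reported budget, and tells each buyer only her own. This scheme is a *communication equilibrium* (Myerson, 1982; Forges, 1986) if no buyer gains by misreporting, by bidding something else within her true budget, or by doing both. If $\theta\in\{0,1\}$ there is nothing to report.

Let $\pi$ denote expected revenue. The good is always sold, so the bidders together earn $1-\pi$. We write $\underline\pi_\alpha(n,\theta)$ for the infimum of $\pi$ over communication equilibria.

## 3 Auctions

Consider a store with $n\ge2$ bidders, and let
$$\mu=\theta^n+n\theta^{n-1}(1-\theta)$$
be the probability that at most one of them is a high type. Without communication, the symmetric equilibrium of the first-price auction yields $1-(1-b)\mu$ (Selcuk, 2017). The all-pay auction yields 1 whenever $b\ge\theta^{n-1}$ (Selcuk, 2024). Che and Gale (1996) rank the two formats in the same way for continuously distributed budgets. These equilibria remain available when buyers can talk, but there may be others.

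**Remark 1.** *Every communication equilibrium of the first-price auction satisfies*
$$\pi\ge1-(1-b)\sqrt{\mu(2-\mu)}.$$

The remark adapts the bound of Bergemann, Brooks and Morris (2021) for price competition. The Appendix gives a short proof. The case $\theta=0$ is covered by Feldman, Lucier and Nisan (2016). Since $\mu\le(1+N)e^{1-N}$, the buyers' share in a first-price auction vanishes exponentially in $N$. The all-pay auction behaves differently.

**Proposition 2.** *Small stores. Let $n\ge3$ and $b>\theta$, and put*
$$c=\frac{b-\theta}{1-\theta},\qquad \Lambda=\frac{3n-4-nc}{(n-2)(1+c)}\left(\frac{n-1}{n-1-c}\right)^{n-1}.$$
*The all-pay auction has a communication equilibrium with*
$$\pi=\frac{(n-1)(\Lambda-2)}{\Lambda+n-2}<1 .$$

For an example take $n=3$, $\theta=0.1$ and $b=0.55$. With independent bidding the all-pay auction earns 1. With talk it can earn $116/139<0.835$, while the first-price auction earns more than $0.894$ however the buyers talk.

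Our main result determines how far revenue can fall in a large store. Define
$$\Phi(b)=\frac{b+(1+b)e^{1-b}-e}{3-e},\qquad \rho(b)=\frac{3-b}{1+b}\,e^{b}-2 .$$

**Proposition 3.** *Large stores. Fix $b\in(0,1)$. Then $\rho(b)<1$, and there are constants $C$ and $N_0$, depending only on $b$, with the following properties.*

*(i) If $N\ge N_0$, then*
$$e-2-\frac{C}{\sqrt N}\ \le\ \underline\pi_1(n,\theta)\ \le\ \rho(b)+\frac{C}{\sqrt N}.$$

*(ii) If $N\ge N_0$ and $\theta\le\Phi(b)$, then $\underline\pi_1(n,\theta)\le e-2+C/\sqrt N$.*

*(iii) If $\theta\in(\Phi(b),1)$ is fixed, then $\liminf_{n\to\infty}\underline\pi_1(n,\theta)>e-2$.*

Two forces produce the constant. First, if the winning bid were too often low, one of the many other buyers would top it. In the limit it must be stochastically at least uniform on $[0,1]$, which secures revenue $1/2$. Second, a bidder would shade her bid unless a rival were often just below her, and that rival needs the same discipline in turn. The seller collects these losing bids, which brings the total to at least $e-2$. Our equilibria pay for almost nothing else, because at most two buyers place positive bids.

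Budgets enter through the division of the remaining $3-e$. A bidder's rent is her chance of being the only one with a positive bid, and she can collect it with an arbitrarily small bid. A low type could therefore earn a high type's rent by misreporting. So low types must receive a share $\theta$ of the total rent, and they must receive it through recommendations they can afford. The share attached to bids below $b$ is
$$\frac{1}{3-e}\int_0^b\left(1-qe^{1-q}\right)dq=\Phi(b).$$
The integrand is strictly decreasing, so $\Phi(b)>b$. For instance, $\Phi(1/4)\approx0.63$. Part (ii) thus covers the entire region $b>\theta$, which is the region behind Selcuk's all-pay market equilibrium.

The closest earlier work is Pavlov (2023), who studies talk in all-pay auctions without budgets. With complete information and no reserve price, he shows that two bidders gain nothing from it and that three or more symmetric bidders can gain. His equilibria keep at most two bidders active and draw their bids uniformly from a low and a high range. Our constructions generalize that scheme. His leave the bidders $2/13$ of the surplus at $n=3$ and $2/9$ in the limit. The proof of Proposition 2 also covers the unconstrained case $c=1$, where it gives $1/5$ and $3-e\approx0.282$. Proposition 3 shows that the second figure is the best possible, and it identifies when private budgets prevent buyers from reaching it. Its lower bound uses a downward counterpart of the uniform upward deviations of Bergemann, Brooks and Morris (2017).

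A seller might try to escape by refunding most of the losing bids. For $\alpha\in(0,1]$ let
$$\phi_\alpha(q)=\exp\int_q^1\frac{ds}{\alpha+(1-\alpha)s},\qquad \beta=\frac{\alpha b}{1-(1-\alpha)b},$$
$$\gamma_\alpha=\int_0^1q\,\phi_\alpha(q)\,dq,\qquad \Phi_\alpha(b)=\frac1{1-\gamma_\alpha}\int_0^\beta\big(1-q\,\phi_\alpha(q)\big)\,dq .$$

**Proposition 4.** *Partial refunds. For each $\alpha\in(0,1]$, Proposition 3 holds for $\underline\pi_\alpha$, with $\gamma_\alpha$ in place of $e-2$, with $\Phi_\alpha(b)$ in place of $\Phi(b)$, and with some $\rho_\alpha(b)<1$ in place of $\rho(b)$. The constants $C$ and $N_0$ depend only on $\alpha$ and $b$.*

Direct integration gives
$$\gamma_\alpha=\frac{2-\alpha^{-\alpha/(1-\alpha)}}{1-2\alpha},$$
read by continuity at $\alpha=1/2$ and $\alpha=1$. Because $\phi_\alpha$ falls with $\alpha$, this constant falls strictly, from 1 as $\alpha\to0$ to $e-2$ at $\alpha=1$. Charging losers a tenth of their bids can already cost the seller more than a tenth of the surplus, since $\gamma_{0.1}\approx0.886$.

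## 4 Competitive Search

Sellers now choose from a set of formats that contains the first-price auction and a format $\alpha>0$. It may also contain others, such as the second-price auction. Bidders at each store play a communication equilibrium. Let $U_i$ be the expected payoff of a type $i$ buyer who visits a store and plays a best reply there, and let $\Omega_i$ be her market utility.

As usual in competitive search, a *market equilibrium* assigns arrival rates to every posting, whether or not it is used, such that
$$U_i\le\Omega_i,\quad\text{with equality if }x_i>0,\qquad i=h,l. \tag{1}$$
Each seller's posting maximizes his expected profit $\Pi$. The arrival rates average across sellers to $\lambda_h=(1-\sigma)\lambda$ and $\lambda_l=\sigma\lambda$.

**Lemma 5.** *Suppose $y=\ln\big((1-b)\lambda_h\big)>0$. In any market equilibrium every seller earns*
$$\Pi\ge1-\sqrt{2(1+y)e^{-y}}.$$

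**Proof of Lemma 5.** At any store $x_hU_h$ is the total expected payoff of high types, so it is at most 1. Averaging across sellers and using (1) gives $\Omega_h\le1/\lambda_h$.

Consider a first-price posting with $r=0$. A high type who bids just above $b$ wins whenever no other high type arrives, and she never makes a loss. Hence $(1-b)e^{-x_h}\le U_h\le1/\lambda_h$, that is, $x_h\ge y$.

Let $\mu_n$ be the probability of at most one high type given $n$ customers. Revenue given $n$ is at least $1-\sqrt{2\mu_n}$. This follows from Remark 1 if $n\ge2$, and from $\mu_n=1$ if $n\le1$. The mean of $\mu_n$ is $(1+x_h)e^{-x_h}\le(1+y)e^{-y}$. By Jensen's inequality this posting earns at least the stated amount, and every seller can choose it. $\blacksquare$

Say that buyers *coordinate* at format $\alpha$ if, whenever $n\ge2$ of them meet at such a store, their total payoff is within $1/n$ of its supremum over communication equilibria. We place no restriction on the equilibrium played at other formats.

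**Proposition 6.** *Fix $b\in(0,1)$ and $\alpha\in(0,1]$, and suppose buyers coordinate at format $\alpha$. There are constants $\bar x<\bar\lambda$, depending only on $\alpha$ and $b$, such that the following holds when $\lambda_h\ge\bar\lambda$. In any market equilibrium, stores with format $\alpha$ attract at most a fraction $\bar x/\lambda_h$ of the high types. In particular, there is no market equilibrium in which all sellers choose format $\alpha$.*

**Proof of Proposition 6.** Take $C$, $N_0$ and $\rho_\alpha(b)$ from Proposition 4. Choose $\bar x\ge2N_0$ so large that
$$\bar\Pi=\rho_\alpha(b)+C\sqrt{2/\bar x}+6/\bar x<1 .$$
Consider a store with format $\alpha$ and $x_h>\bar x$, and let $x=x_h+x_l$. By Chebyshev's inequality, $n<x/2$ has probability at most $4/\bar x$. Expected revenue in that event is at most 1. If $n\ge x/2$, then $N=nx_h/x\ge\bar x/2$, so revenue is at most $\rho_\alpha(b)+C\sqrt{2/\bar x}+2/\bar x$. The store therefore earns at most $\bar\Pi$.

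Now choose $\bar\lambda>\bar x$ such that Lemma 5 applies and its bound exceeds $\bar\Pi$ for all $\lambda_h\ge\bar\lambda$. Every seller who uses format $\alpha$ must then have $x_h\le\bar x$, and the claim follows. $\blacksquare$

With $\alpha=1$, the proposition shows that Selcuk's all-pay equilibrium for $b>\sigma$ does not extend to busy markets with coordinating buyers, however close $b$ is to one. Coordination is an assumption about equilibrium selection, and buyers who ignore the mediator are back in his model. The proposition only rules outcomes out. We do not prove that a market equilibrium exists under coordination.

## 5 Conclusion

Payments by losers let a seller raise revenue from small budgets. They also make it costly to challenge a low bid, and buyers who talk can exploit this. In large stores the all-pay auction is sure of a share $e-2$ of the surplus, and of no more than that when $\theta\le\Phi(b)$. The first-price auction is sure of almost all of it. The exact worst-case revenue for a fixed number of bidders remains open, as does its limit when $\theta>\Phi(b)$.

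## References

Bergemann, D., Brooks, B., and Morris, S. (2017). First-price auctions with general information structures: Implications for bidding and revenue. *Econometrica*, 85(1).

Bergemann, D., Brooks, B., and Morris, S. (2021). Search, information, and prices. *Journal of Political Economy*, 129(8).

Che, Y.-K. and Gale, I. (1996). Expected revenue of all-pay auctions and first-price sealed-bid auctions with budget constraints. *Economics Letters*, 50(3).

Feldman, M., Lucier, B., and Nisan, N. (2016). Correlated and coarse equilibria of single-item auctions. arXiv:1601.07702.

Forges, F. (1986). An approach to communication equilibria. *Econometrica*, 54(6).

Myerson, R. B. (1982). Optimal coordination mechanisms in generalized principal–agent problems. *Journal of Mathematical Economics*, 10(1).

Pavlov, G. (2023). Correlated equilibria and communication equilibria in all-pay auctions. *Review of Economic Design*. doi:10.1007/s10058-023-00333-x.

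Selcuk, C. (2017). Auctions vs. fixed pricing: Competing for budget constrained buyers. *Games and Economic Behavior*, 103:262–285.

Selcuk, C. (2024). Competition for budget-constrained buyers: Exploring all-pay auctions. arXiv:2404.08762. See also: All-pay vs. standard auctions when competing for budget-constrained buyers. *Economics Letters*, 242:111886.

## 6 Appendix

Throughout, $p_i$ is buyer $i$'s bid, $X$ and $Y$ are the highest and second-highest bids, and $J$ is the number of high types. A number $p\in(0,1)$ is *regular* if no buyer bids it with positive probability. All but countably many numbers are regular. The *total gain* from a deviation is the sum over buyers of the ex ante gain from making it unilaterally. In equilibrium it is at most zero.

**Proof of Remark 1.** Take a regular $p<b$, and let a buyer report truthfully and bid $\max(p_i,p)$. This matters only when $X<p$. With $W(p)=E(p-X)^+$, the total gain is $(n-1)(1-p)W'(p)-W(p)$. Hence $(1-p)W(p)$ is nonincreasing on $[0,b]$. Since $W(0)=0$, we get $X\ge b$ almost surely.

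Now take a regular $p>b$, and let only high types deviate in this way. Put $F(p)=\Pr(X<p,\,J\ge2)$ and $G(p)=\int_b^pF$. When $X<p$ and $J\ge1$, their gains sum to at least $(J-1)(1-p)-(p-X)$. Therefore
$$(1-p)F(p)\le E(p-X)^+\le\mu(p-b)+G(p).$$
This says that $\big((1-p)G\big)'\le\mu(p-b)$ almost everywhere, so $(1-p)G(p)\le\mu(p-b)^2/2$. Writing $1-p=t(1-b)$ with $t\in(0,1]$, we obtain
$$1-\pi\le\mu(1-b)+G(p)+(1-\mu)(1-p)\le(1-b)\left[\frac{\mu}{2t}+t\left(1-\frac\mu2\right)\right].$$
The infimum of the bracket over $t$ is $\sqrt{\mu(2-\mu)}$. $\blacksquare$

&nbsp;

The remaining proofs share some notation. Fix $\alpha>0$ and put $\kappa=1-\alpha$, $\eta=\kappa/\alpha$ and $D(p)=1-\kappa p$. The *index* of a bid $p$ is
$$q=\zeta(p)=\frac{\alpha p}{D(p)}.$$
The map $\zeta$ is an increasing bijection of $[0,1]$ with $\zeta(b)=\beta$, and it is the identity when $\alpha=1$. A bid $p$ that wins with probability $w$ earns
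$$wD(p)-\alpha p=\frac{w-q}{1+\eta q}. \tag{2}$$

For a bounded, positive, nonincreasing function $f$ on $[0,1]$, define
$$a(q)=\alpha\int_q^1\big(f(q)-f(s)\big)\,ds\ \ge0,\qquad h(q)=a(q)+qf(q). \tag{3}$$
We call $f$ a *plan* if $\int_0^1h=1$. A plan generates either a single index $q$, with density $a(q)$, or a pair of indices $(q,s)$, with density $f(q)$ on $\{0<s<q<1\}$. These are the *active* bids, and all other bids are zero. The highest index $Q$ has density $h$.

**Lemma 7.** *Suppose bids follow a plan, and a buyer knows only that she holds an active bid with index $q$. Then every index in $(0,q]$ is a best reply among all bids in $[0,1]$. Her expected payoff equals the conditional probability that hers is the only active bid. Holders of indices above $q$ together earn $\int_q^1a$, and revenue is $1-\int_0^1a=\int_0^1sf(s)\,ds$.*

**Proof of Lemma 7.** The index $q$ occurs alone with density $a(q)$. It occurs together with a rival index $t$ with density $f(\max(q,t))$. By (3), its total density is
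$$g(q)=a(q)+qf(q)+\int_q^1f=f(q)-\eta a(q).$$
An index $s>0$ therefore wins with probability
$$\frac{a(q)+\int_0^sf(\max(q,t))\,dt}{g(q)}\ \le\ \frac{a(q)+sf(q)}{g(q)}=s+(1+\eta s)\frac{a(q)}{g(q)},$$
with equality if $s\le q$. By (2) it earns at most $a(q)/g(q)$, again with equality if $s\le q$. A zero bid can win only if there is no other active bid, so it earns no more. Integrating $a/g$ against $g$ gives the last sentence of the lemma. $\blacksquare$

&nbsp;

Both constructions below use the density
$$h_c(q)=1\ \text{ for }q\le c,\qquad h_c(q)=\frac{2q}{1+c}\ \text{ for }q>c.$$
Its cdf $H_c$ equals $q$ on $[0,c]$ and $1-(1-q^2)/(1+c)$ on $[c,1]$. Hence $H_c(q)\le q$ everywhere.

**Proof of Proposition 2.** Here $\alpha=1$, so indices are bids. Let
$$f(q)=\frac{\Lambda\omega_0}{n-1}\left(1-\frac q{n-1}\right)^{n-2}\ \text{ for }q\le c,\qquad f(q)=\frac{2\omega_0}{(n-2)(1+c)}\ \text{ for }q>c.$$
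The ratio of $f(c)$ to the value above $c$ is $(3n-4-nc)/\big(2(n-1-c)\big)\ge1$, so $f$ is nonincreasing. Choose $\omega_0>0$ to make it a plan.

The mediator draws from the plan and gives the active bids to distinct buyers chosen uniformly at random. Any bid above $c$ is then replaced by an independent draw. This draw is uniform on $(c,b)$ if its holder reported low, and uniform on $(b,1)$ if she reported high. Since $b=c+\theta(1-c)$, the replacement is uniform on $(c,1)$ after averaging over her type. Under the plan, given which bids exceed $c$ and the values of the others, the bids above $c$ are also independent and uniform on $(c,1)$. So the joint law of bids is unchanged.

All recommendations are affordable. A buyer's report affects only her own replacement draw, which carries no information about her rivals, so misreporting is useless. Active buyers obey by Lemma 7.

A buyer told to bid zero earns zero. There are $n-1$ such buyers when one bid is active and $n-2$ when two are. Her posterior density for $Q$ is therefore proportional to
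$$\omega(q)=(n-1)a(q)+(n-2)qf(q)=(n-1-q)f(q)-(n-1)\int_q^1f .$$
For $q>c$ this equals $2q\omega_0/(1+c)$. Substitution gives $\omega(c)=\omega_0$, and on $(0,c)$ we have $\omega'=(n-1-q)f'+(n-2)f=0$. Thus $\omega=\omega_0h_c$. A bid $q$ earns her $H_c(q)-q\le0$, so she also obeys.

It remains to compute $\pi$. By Lemma 7, $\int a=1-\pi$ and $\int qf=\pi$. Integrating $\omega$ gives $\omega_0=n-1-\pi$. Since $g=f$, the integral $\int f$ is the expected number of active bids, which is $1+\pi$. Evaluating $\omega$ at zero then gives
$$\omega_0=\Lambda\omega_0-(n-1)(1+\pi).$$
These two equations yield the stated formula. Finally $\pi<1$, because $f$ is not constant and so $\int a>0$. $\blacksquare$

&nbsp;

**Proof of Propositions 3 and 4.** We treat all $\alpha\in(0,1]$ at once. At $\alpha=1$ we have $\phi_1(q)=e^{1-q}$, $\gamma_1=e-2$ and $\Phi_1=\Phi$. The value of $\rho_1$ is found in 2A. Assume $N\ge3$.

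- **Part 1: The lower bound.**

1A. Fix a communication equilibrium. Let $A(p)=\Pr(X>p)$, and let $L(p)$ be the expected number of losers who bid above $p$. Put
$$T=A+\alpha L,\qquad S(p)=\int_p^1T .$$
Then $\pi=S(0)$.

1B. Let a high type report truthfully and bid a regular $p$, whatever she is told. She wins at least when $X<p$. High types together earn at most 1 in equilibrium, so
$$D(p)\,E\big[J\,\mathbf 1\{X<p\}\big]-N\alpha p\le1 .$$
The variable $J$ has mean $N$ and variance at most $N$. By Cauchy–Schwarz, $E[J\,\mathbf 1\{X<p\}]\ge N\Pr(X<p)-\sqrt N/2$. Since $\alpha\le D\le1$, it follows that
$$A(p)\ge A^*(p)-\delta,\qquad\text{where}\quad A^*(p)=\frac{1-p}{D(p)},\quad\delta=\frac{2}{\alpha\sqrt N}. \tag{4}$$

1C. Next let a buyer report truthfully and *cap* her bid at a regular $p$, that is, bid $\min(p_i,p)$. A loser with $p_i>p$ still loses and saves $\alpha(p_i-p)$. A winner with $X>p$ gains $X-p$ if $Y<p$. If $Y>p$, her payoff moves from $1-X$ to $-\alpha p$, a gain of $X-p-D(p)$. The total loss from capping is therefore
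$$\Delta(p)=D(p)\Pr(Y>p)-S(p).$$
In equilibrium $\Delta(p)\ge0$. Since $L(p)\ge\Pr(Y>p)$ and $D\le1$,
$$Z(p):=L(p)-\frac{S(p)}{D(p)}\ \ge\ \Delta(p)\ \ge\ 0. \tag{5}$$

1D. By definition,
$$-S'=T=A+\alpha S/D+\alpha Z \tag{6}$$
almost everywhere, and $S(1)=0$. Let $I(p)=\exp\int_0^p\alpha/D$, so that $1\le I\le e$. Solving (6) gives
$$I(p)S(p)=\int_p^1I\,(A+\alpha Z). \tag{7}$$
The logarithmic derivative of $I/D$ is $1/D$, so $I(p)/D(p)=\phi_\alpha(1-p)$. Hence $\int_0^1IA^*=\gamma_\alpha$. Setting $p=0$ in (7), and using (4) and (5),
$$\pi-\gamma_\alpha=\int_0^1I\,(A-A^*+\alpha Z)\ \ge\ -e\delta. \tag{8}$$
This is the lower bound in (i).

- **Part 2: The upper bounds.**

2A. *Two plans.* For $c\in\{\beta,1\}$, let $f_c=2/(1+c)$ on $(c,1]$. On $[0,c]$, let $f_c$ be the multiple of $\phi_\alpha$ that satisfies
$$(\alpha+\kappa c)f_c(c)=1+\frac{2\alpha(1-c)}{1+c}.$$
Since $\alpha+\kappa c=c+\alpha(1-c)$ and $2c\le1+c$, we have $f_c(c)\ge2/(1+c)$. So $f_c$ is nonincreasing and at least 1.

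The function $h$ in (3) equals $(\alpha+\kappa q)f_c(q)-\alpha\int_q^1f_c$. It takes the value 1 at $c$ and the value $2q/(1+c)$ above $c$. Below $c$ its derivative is $f_c+(\alpha+\kappa q)f_c'=0$. Thus $h=h_c$, and $f_c$ is a plan.

Let $a_c$ be its density of single bids. This vanishes above $c$, and it has positive integral because $f_c$ is not constant. Both plans therefore have revenue below 1. Put
$$\Psi=\int_0^\beta a_c\Big/\int_0^1a_c>0 .$$
For $c=1$ we have $f_1=\phi_\alpha$ and $a_1=1-q\phi_\alpha$, so revenue is $\gamma_\alpha$ and $\Psi=\Phi_\alpha(b)$. For $c=\beta$ we have $\Psi=1$, and we define $\rho_\alpha(b)$ to be the revenue. When $\alpha=1$ it equals
$$\frac{3-b}{1+b}\int_0^bqe^{b-q}\,dq+1-b=\rho(b).$$
It now suffices to show, for either plan, that if $\theta\le\Psi$ and $N$ is large then some equilibrium has revenue at most $C/\sqrt N$ above that of the plan.

2B. *Creating slack.* Define
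$$\nu=\min\left\{\frac{\beta^2}2,\ \beta(1-\beta),\ \frac{(1-\beta)^2}2\right\},\qquad B=\frac8\nu,\qquad\varepsilon=\frac{5B}{\Psi\sqrt N},$$
and take $N$ large enough that $\varepsilon<1$. We use the plan $f=(1-\varepsilon)f_c+2\varepsilon$. It has $f\ge1$, $a=(1-\varepsilon)a_c$ and $h=(1-\varepsilon)h_c+2\varepsilon q\le2$. Its revenue exceeds that of $f_c$ by at most $\varepsilon$, and
$$\Pr(Q<q)\le q-\varepsilon q(1-q). \tag{9}$$

2C. *Labels.* Label each active index below $\beta$ "low", independently, with probability $\tau=\theta/\Psi\le1$. Label all remaining active indices "high". Let $k\in\{0,1,2\}$ be the number of low labels.

Since $f\ge1$, for each $j\in\{0,1,2\}$ the plan generates a pair with exactly $j$ indices below $\beta$ with probability at least $\nu$. Hence $\Pr(k=j)\ge\nu\tau^j$. Given the indices, $k=j$ has probability at most $2\tau^j$. By Bayes' rule, the density of $Q$ given $k$ is at most $4/\nu$. Applying this to both tails gives
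$$\big|\Pr(Q<q\mid k)-q\big|\le\frac4\nu\min(q,1-q)\le Bq(1-q). \tag{10}$$

2D. *The mediator.* Let $K$ be the number of low reports, which is binomial$(n,\theta)$ under truth-telling. Couple $k$ and $K$ by writing both as nondecreasing functions of one uniform random variable. After observing $K$, the mediator draws $k$ from its conditional law given $K$. The labelled indices are then drawn from their conditional law given $k$. Each goes to a distinct buyer, chosen uniformly among those whose report matches its label. Everyone else is told to bid zero.

Under truth-telling the bids follow the plan and respect the budgets, provided there are always enough reports of each kind. By the monotone coupling, this is guaranteed by
$$\Pr(k\ge1)\le\Pr(K\ge1),\qquad\Pr(K\ge n-1)\le\Pr(k=2)\le\Pr(K\ge2). \tag{11}$$
Indeed, (11) gives $k\le K$, and it gives $k=2$ whenever fewer than two buyers report high.

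To verify (11), note that $\Pr(k\ge1)\le\min(2\tau,1-\nu)$ and $\Pr(k=2)\le(1-\nu)\tau^2$. Let $v(\theta)=1-(1-\theta)^{\lfloor n/2\rfloor}$. Splitting the buyers into two groups shows that $\Pr(K\ge1)\ge v$ and $\Pr(K\ge2)\ge v^2$.

Let $\theta_0=\Psi\sqrt{1-\nu}/2$. For large $N$, and hence large $n$, we have $v(\theta_0)\ge\sqrt{1-\nu}$. As $v$ is increasing and concave with $v(0)=0$, it follows that $v(\theta)\ge\min(2\tau,\sqrt{1-\nu})$ for every $\theta$. This gives the first and last inequalities in (11). The middle one holds for large $N$ because
$$\Pr(K\ge n-1)\le(1+N)\theta^{n-1}\le\theta^2(1+N)e^{3-N}\le\nu\tau^2 .$$
None of these requirements on $N$ depends on $\theta$.

2E. *Active buyers obey.* By symmetry, given the labelled indices, buyer $i$ holds any particular one with probability $1/n$. An active buyer thus learns only her index and its label. The distribution of the label depends only on that index, so the label says nothing more about her rivals. By Lemma 7, obedience is optimal among all bids in $[0,1]$.

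2F. *Inactive buyers obey.* A buyer told to bid zero earns zero. The numbers of such buyers who reported low and high are $W_l=K-k$ and $W_h=n-K-k'$, where $k'\le2$ counts the high labels. Fix an index $q>0$ and put $\xi=\mathbf 1\{Q<q\}-q$. By (2) and symmetry, deviating to $q$ after report $t$ is unprofitable if $E[W_t\,\xi]\le0$.

Let $d_j=E[\xi\mid k=j]$. The bids are independent of $K$ given $k$, so
$$E[(K-n\theta)\xi]=E[(K-n\theta)(d_k-d_0)].$$
The variance of $K$ is $N\theta$. The factor $d_k-d_0$ vanishes unless $k\ge1$, an event of probability at most $2\tau$. Cauchy–Schwarz and (10) therefore give
$$\big|E[(K-n\theta)\xi]\big|\le2Bq(1-q)\sqrt{2\tau N\theta}\le\frac{3B}{\Psi}\,\theta\sqrt N\,q(1-q).$$
By (10) again, $|E[k\xi]|\le2\tau Bq(1-q)$. By (9) and $h\le2$, we have $|E[k'\xi]|\le2E|\xi|\le6q(1-q)$. Finally, (9) gives $E\xi\le-\varepsilon q(1-q)$. Combining these estimates,
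$$E[W_l\,\xi]\le\theta\,q(1-q)\left(-n\varepsilon+\frac{5B}\Psi\sqrt N\right),$$
$$E[W_h\,\xi]\le q(1-q)\left(-N\varepsilon+\frac{5B}\Psi\sqrt N\right).$$
Both are at most zero, by the choice of $\varepsilon$ and because $n\ge N$.

2G. *Buyers report truthfully.* If $\theta=0$ there is nothing to check, so let $\theta>0$. Types are independent, so a buyer who reports $t$ faces the same recommendations and rival bids as a truthful type $t$. By 2E and 2F, she can earn no more than that type does.

By Lemma 7, a type's payoff is its probability of holding the only active bid. Let $M=\int_0^1a$. A single bid labelled low occurs with probability $\tau\Psi M=\theta M$, and a single bid labelled high with probability $(1-\theta)M$. Low types thus earn $\theta M/(n\theta)=M/n$, and high types also earn $M/n$. No one gains by misreporting. This proves (ii) and the upper bound in (i).

- **Part 3: The threshold is necessary.**

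3A. Fix $\theta\in(0,1)$ and suppose $\liminf_n\underline\pi_\alpha(n,\theta)\le\gamma_\alpha$. We show that $\theta\le\Phi_\alpha(b)$.

By Part 1 there is a sequence of equilibria with $n\to\infty$ and $\pi\to\gamma_\alpha$. The functions $A-A^*+\delta$ and $Z$ are nonnegative almost everywhere, and $\delta\to0$. So (8) implies that $A\to A^*$ and $Z\to0$ in $L^1$. Pass to a subsequence along which both converge almost everywhere.

3B. The total expected payoff earned with bids above $p$ is
$$V(p)=A(p)-S(p)-pT(p).$$
This identity, like (6) and (7), holds for any joint distribution of bids. Together the three express $V$ in terms of $A$ and $Z$. They show that $V(p)$ converges, for almost every $p$, to the value obtained by setting $A=A^*$ and $Z=0$.

We can read this value off the plan $f_1=\phi_\alpha$. There $Q$ is uniform, so $A=1-\zeta=A^*$. At most one loser places a positive bid, and capping costs nothing by Lemma 7, so $Z=0$. Lemma 7 then gives
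$$V(p)\to\int_{\zeta(p)}^1a_1\qquad\text{for almost every }p. \tag{12}$$

3C. Let $R$ be the total expected payoff of low types. For $p>b$, bids of at most $p$ together earn $1-\pi-V(p)$. They include all bids of low types. High types who place such bids earn a nonnegative expected payoff from them, since they could bid zero instead. Hence $R\le1-\pi-V(p)$. Using (12) and letting $p\downarrow b$,
$$\limsup R\le\int_0^\beta a_1=(1-\gamma_\alpha)\Phi_\alpha(b). \tag{13}$$

3D. Choose $p<b$ that is regular for every equilibrium in the subsequence and satisfies $Z(p)\to0$. Let $u_{i,l}$ and $u_{i,h}$ be buyer $i$'s expected payoffs given her type. Let $\Delta_i$ be her loss, as a high type, from capping at $p$. Low types do not gain from capping, so (5) gives $(1-\theta)\sum_i\Delta_i\le Z(p)$.

A low type can afford to report high and cap at $p$. Hence $u_{i,l}\ge u_{i,h}-\Delta_i$, and
$$1-\pi=\sum_i\big[\theta u_{i,l}+(1-\theta)u_{i,h}\big]\le\sum_iu_{i,l}+Z(p)=\frac R\theta+Z(p).$$
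It follows that $\liminf R\ge\theta(1-\gamma_\alpha)$. Since $\gamma_\alpha<1$, comparison with (13) gives $\theta\le\Phi_\alpha(b)$. This proves (iii). $\blacksquare$
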